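# Iterated Secular Equations and the Optimal Number of Linear Solves for the Cubic Regularization Subproblem

Claude

*Autonomous unpublished manuscript*

## Abstract

The cubic regularization subproblem (CRS) reduces to a scalar secular equation followed by a shifted linear system. The approximate secular equation method of Gao, Yue and Ng estimates the shift from the $m$ lowest eigenpairs of the Hessian and then solves one such system. We ask what is gained by feeding the solution back into the approximate equation, and how many linear solves the eigenpairs can save. For condition number $\kappa$ and relative error $\varepsilon$, we prove that
$$\log_2\log_2\kappa+\log_{1+\sqrt2}\log_2(1/\varepsilon)+O(1)$$
linear solves are necessary and sufficient. Bisection followed by the feedback iteration attains this count, using no spectral information beyond the smallest eigenvalue. The lower bound holds for every deterministic solver, even one that is given all eigenvalues, the $m$ lowest eigenvectors for any fixed $m$, and $\kappa^{0.49}$ Hessian-vector products. If each factorization may be used for $p$ solves, the same formula counts factorizations, with $p+\sqrt{p^2+1}$ in place of $1+\sqrt2$.

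## 1 Introduction

The cubic regularization method [12] and its adaptive version [6] obtain each step from the cubic regularization subproblem (CRS)
$$\min_{x\in\mathbb R^n} f(x):=b^{T}x+\frac12x^{T}Ax+\frac\rho3\|x\|^3, \tag{1}$$
where $\rho>0$ and $A$ is symmetric and possibly indefinite. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_1,\dots,v_n$. Logarithms without a subscript have base 2.

**Proposition 1** ([12, 6]). *A vector $x^*$ solves (1) if and only if $(A+\sigma^*I)x^*=-b$ and $A+\sigma^*I\succeq0$, where $\sigma^*=\rho\|x^*\|$.*

Unless stated otherwise, we consider the easy case $b^Tv_1\ne0$, in which $s^*:=\lambda_1+\sigma^*$ is positive. The condition number of the instance is $(\lambda_n+\sigma^*)/(\lambda_1+\sigma^*)$, as in [5, 7]. It is convenient to measure shifts from the bottom of the spectrum, so we put
$$H=A-\lambda_1I,\qquad x(s)=-(H+sI)^{-1}b,\qquad g(s)=b^T(H+sI)^{-1}b .$$
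Then $x^*=x(s^*)$, and $s^*$ is the unique root in $\mathcal D=\{s>0:s\ge\lambda_1\}$ of the secular function
$$w(s)=\|x(s)\|^2-\frac{(s-\lambda_1)^2}{\rho^2}=-g'(s)-\frac{(s-\lambda_1)^2}{\rho^2}. \tag{2}$$

Gao, Yue and Ng [7] approximate $w$ by keeping the $m$ lowest eigenpairs and replacing the other eigenvalues by a single number. Their approximate secular equation method (ASEM) finds the root of this approximation and finishes with one linear solve. They leave the choice of $m$ open, and report that $m=1$ works surprisingly well.

The final solve carries information about $w$ that ASEM never uses. Suppose that we put this information into the approximate equation and repeat. How many solves are then needed, and how many of them can be saved by computing more eigenpairs? We use the following model.

**Definition 1.** A *$(p,m,q)$-solver* is a deterministic algorithm that receives $b$, $\rho$, all eigenvalues of $A$, and $v_1,\dots,v_m$. It may request up to $q$ products $Au$. It may also *open* any real shift $\sigma$ for which $A+\sigma I$ is nonsingular, and at any later time request up to $p$ vectors $(A+\sigma I)^{-1}u$. Shifts and vectors $u$ are arbitrary and are chosen adaptively. The *cost* is the number of shifts opened, counted with repetition. All other computation is exact and free.

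For $p=1$ the cost is the number of linear solves. For larger $p$ it is the number of factorizations. ASEM is a $(1,m,1)$-solver of cost one.

Our main contribution is to determine the optimal cost up to an additive constant. With $\tau_p=p+\sqrt{p^2+1}$, the cost of reaching relative error $\varepsilon$ on all instances of condition number at most $\kappa$ is
$$\log\log\kappa+\log_{\tau_p}\log(1/\varepsilon)+O_p(1) \tag{3}$$
for every $m\ge1$ and $q\le\kappa^{0.49}$. An iterated form of ASEM attains this count. In the worst case, all eigenpairs after the first together save only a bounded number of solves.

The classical solvers apply the secant or Newton method to the secular equation [10, 6]. Their orders per factorization are $1.618$ and $2$, and Newton's method needs an extra triangular solve. Taylor-based variants [8] obtain higher orders from further solves. By comparison, $\tau_1\approx2.414$ and $\tau_2\approx4.236$. For the closely related trust-region subproblem, Ye [15] combined bisection on a logarithmic scale with Newton's method to obtain $O(\log\log(1/\varepsilon))$ iterations. A recent doubly logarithmic bisection bound for convex cubic models appears in [14]. Projection onto rational and extended Krylov subspaces is used for these subproblems in [3, 1]. The lower bounds of [5] count Hessian-vector products, and we know of no earlier lower bound on the number of shifted solves for the CRS.

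Several of our ingredients are known. The numbers $\tau_p$ arise as limiting local orders of line searches based on Hermite interpolation [13, 2], and $1+\sqrt2$ is the local order of a subspace method for eigenvalue optimization [9]. Perturbing a function by a multiple of the node polynomial is a classical way to bound the order of scalar root-finding [4]. Rotating an instance against a deterministic algorithm goes back to [11]. What is new is that both terms of (3) are unavoidable with exactly these coefficients, that they add, and that one solver attains their sum with an absolute additive constant.

## 2 The Projected Secular Equation

Let the columns of $U$ be an orthonormal basis of a subspace $\mathcal V$. We define the projected secular function by
$$g_{\mathcal V}(s)=b^TU(U^THU+sI)^{-1}U^Tb,\qquad w_{\mathcal V}(s)=-g_{\mathcal V}'(s)-\frac{(s-\lambda_1)^2}{\rho^2}. \tag{4}$$
For $\mathcal V=\operatorname{span}\{v_1,\dots,v_m,b\}$ this is the second-order truncated secular function of [7]. Indeed, the compression of $A$ to this subspace has the eigenvalues $\lambda_1,\dots,\lambda_m$, together with the mean of the remaining eigenvalues weighted by $(b^Tv_i)^2$.

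Feeding solves back into that equation therefore amounts to enlarging $\mathcal V$. For distinct $s_1,\dots,s_k\in\mathcal D$, put
$$\mathcal V_k=\operatorname{span}\{(H+s_iI)^{-j}b:\ 1\le i\le k,\ 1\le j\le p\}.$$
The results of this section hold for every $\mathcal V\supseteq\mathcal V_k$, so $b$ and any known eigenvectors may be kept or dropped.

### 2.1 Existence and Uniqueness of the Root

The first assertion below is the standard interpolation property of Galerkin projection.

**Lemma 1.** *The function $g-g_{\mathcal V}$ vanishes to order at least $2p$ at each $s_i$. If $s_1\le s^*\le s_2$, then $w_{\mathcal V}$ has a unique root in $\mathcal D$, and this root lies in $[s_1,s_2]$.*

*Proof.* Completing the square gives
$$g(s)-g_{\mathcal V}(s)=\min_{y\in\mathcal V}\,(y-x(s))^T(H+sI)(y-x(s)).$$
The Taylor polynomial of $x(s)$ of degree $p-1$ at $s_i$ takes values in $\mathcal V$. Hence $0\le g(s)-g_{\mathcal V}(s)=O(|s-s_i|^{2p})$. In particular $w_{\mathcal V}(s_i)=w(s_i)$, so $w_{\mathcal V}(s_1)\ge0\ge w_{\mathcal V}(s_2)$. The root is unique because $w_{\mathcal V}$ is strictly decreasing on $\mathcal D$. ∎

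### 2.2 Error Analysis

**Theorem 1.** *Let $k\ge2$ and $s_1\le s^*\le s_2\le\frac98s_1$, and suppose that $s_3,\dots,s_k\in[s_1,s_2]$. Let $s_{k+1}$ be the root of $w_{\mathcal V}$, and put $e_i=|s_i-s^*|/s_1$. Then*
$$e_{k+1}\le\Big(1+2p\sum_{i=1}^k\frac1{e_i}\Big)\prod_{i=1}^ke_i^{2p}, \tag{5}$$
*where the right-hand side is read as a polynomial in $e_1,\dots,e_k$.*

The proof is in Appendix A. Neither the hypothesis nor the bound involves the dimension, the condition number or an eigenvalue gap. The error in the root controls the error in the solution as follows.

**Proposition 2.** *For $s>0$ we have $\|x(s)-x^*\|\le\frac{|s-s^*|}{s}\|x^*\|$.*

*Proof.* Since $b=-(H+s^*I)x^*$, we have $x(s)-x^*=(s^*-s)(H+sI)^{-1}x^*$. The claim follows from $H\succeq0$. ∎

## 3 The Lower Bound

**Theorem 2.** *For every $p\ge1$ there is a constant $C_p$ with the following property. Let $K,m\ge1$ and $J,q\ge0$ be integers. For every $(p,m,q)$-solver there is an easy-case instance with*
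$$\rho=1,\qquad \lambda_1=-1,\qquad\lambda_n=1,\qquad\|b\|\le1,\qquad n=m+O_p\big(q+2^K(J+1)\big)$$
*and condition number at most $(q+1)^2\,2^{C_p2^K}$, on which the solver either opens more than $K+J$ shifts or returns $\hat x$ with*
$$\|\hat x-x^*\|\ge2^{-C_p\tau_p^J}\,\|x^*\| .$$

The proof is in Appendix B. Counting bits does not suffice, because a solve returns an exact vector, and small details of that vector could reveal the scale of $s^*$ at once.

Instead, we keep most of the spectral weight of $b$, suitably normalized, in a window whose logarithmic length roughly halves with each of the first $K$ shifts. Between each shift and the window we leave $2p$ eigenvalues of small weight. Adjusting these weights exactly cancels the effect on past answers of any later movement inside the window. During the last $J$ shifts, smaller adjustments move the root away from each new shift. The estimates in the second stage do not depend on $K$, which is why the two terms in (3) add.

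## 4 Implementation Details

Let $\kappa\ge2$ be a bound on the condition number, let $0<\varepsilon\le1/2$, and put $k_\varepsilon=2+\lceil\log_{\tau_p}\log(1/\varepsilon)\rceil$. The *iterated ASEM* proceeds as follows. It stops early if it meets an exact root of $w$.

**Step 1:** set $\bar s=\frac12\big(\lambda_1+\sqrt{\lambda_1^2+4\rho\|b\|}\big)$ and form the bracket $[\max\{\lambda_1,\bar s/\kappa\},\ \bar s]$.

**Step 2:** evaluate $w$ at the geometric midpoint of the bracket and keep the half containing the root. Repeat until the bracket $[s_1,s_2]$ satisfies $s_2\le\frac98s_1$.

**Step 3:** for $k=2,\dots,k_\varepsilon-1$, let $s_{k+1}$ be the root of $w_{\mathcal V_k}$.

**Output:** $\hat x=x(s_{k_\varepsilon})$.

**Details for Step 1.** The upper endpoint is the bound used in [7]. It satisfies $\bar s(\bar s-\lambda_1)=\rho\|b\|$, whereas $s^*(s^*-\lambda_1)=\rho s^*\|x^*\|\le\rho\|b\|$. Thus $s^*\le\bar s$. It follows that $\bar s-\lambda_1\ge\rho\|x^*\|$, and so
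$$\bar s\le\|b\|/\|x^*\|\le\lambda_n+\sigma^*\le\kappa s^* .$$
Hence the bracket contains $s^*$. If no bound $\kappa$ is known, one may use $\max\{2,\|b\|/|b^Tv_1|\}$ in its place, because $\|x^*\|\ge|b^Tv_1|/s^*$.

**Details for Step 3.** Each iteration needs $p$ solves with one new shift. The projected matrix needs no Hessian-vector products, since
$$H(H+sI)^{-j}b=(H+sI)^{-j+1}b-s(H+sI)^{-j}b .$$
By Lemma 1, the iterates stay in $[s_1,s_2]$ without safeguards. They are also distinct, because $s_{k+1}=s_i$ would imply $w(s_i)=0$.

**Theorem 3.** *The iterated ASEM returns $\hat x$ with $\|\hat x-x^*\|\le\varepsilon\|x^*\|$, at a cost of at most*
$$\log\log\kappa+\log_{\tau_p}\log(1/\varepsilon)+7 .$$

*Proof.* Since $\log\frac98>\frac18$, Step 2 opens at most $\lceil\log\log\kappa\rceil+3$ shifts. The rest of the algorithm opens at most $k_\varepsilon$. This gives the bound on the cost.

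Define the nondecreasing sequence $d_1=d_2=1$ and $d_{k+1}=2p\sum_{i\le k}d_i-d_k$ for $k\ge2$. We claim that $e_i\le2^{-d_i}/4$. This holds for $i=1,2$. If it holds up to $k$, then (5) with $N=2pk\ge4$ gives
$$e_{k+1}\le(N+1)\,4^{1-N}\,2^{-d_{k+1}}\le2^{-d_{k+1}}/4 .$$
Now $d_3=4p-1\ge\tau_p$, and $d_{k+1}=2pd_k+d_{k-1}$ for $k\ge3$. Since $\tau_p^2=2p\tau_p+1$, we obtain $d_k\ge\tau_p^{k-2}$. Therefore $e_{k_\varepsilon}\le\varepsilon$, and Proposition 2 completes the proof. ∎

## 5 Complexity Results

**Corollary 1.** *Fix $p$, and let $\kappa$ and $1/\varepsilon$ be sufficiently large in terms of $p$. Let $m\ge1$ and $q\le\kappa^{0.49}$. Among $(p,m,q)$-solvers that achieve $\|\hat x-x^*\|\le\varepsilon\|x^*\|$ on all easy-case instances of condition number at most $\kappa$, the least worst-case cost is given by (3).*

*Proof.* Theorem 3 gives the upper bound. For the lower bound, note that $(q+1)^2\le\kappa^{0.99}$ for large $\kappa$. Apply Theorem 2 with the largest integers $K$ and $J$ such that $C_p2^K\le0.01\log\kappa$ and $C_p\tau_p^J<\log(1/\varepsilon)$. ∎

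If accuracy is measured by the objective value, no condition number is needed and the hard case $b^Tv_1=0$ can be included. We then obtain a bound of the type proved by Ye [15], with its exact leading constant.

**Corollary 2.** *Fix $p$, and let $\varepsilon$ be sufficiently small in terms of $p$. Let $m\ge1$ and $q\le\varepsilon^{-1/5}$. Among $(p,m,q)$-solvers that achieve $f(\hat x)-\min f\le\varepsilon$ on all instances with $\rho=1$, $\|A\|\le1$ and $\|b\|\le1$, the least worst-case cost is*
$$\Big(1+\frac1{\log\tau_p}\Big)\log\log(1/\varepsilon)+O_p(1).$$
*For $p=1$ the leading constant is $1.786\ldots$*

The proof is in Appendix C.

**The selection of $m$.** The solvers behind both corollaries use at most the first eigenpair, while the lower bounds are uniform in $m$. Thus $m=1$ is optimal in the worst case, up to a bounded number of solves. Moreover, Theorem 2 with $p=q=K=1$ and $J=0$ applies to ASEM itself. For every $m$, it gives an instance of bounded condition number on which the relative error of ASEM exceeds an absolute constant. This is consistent with the bounds of [7], which are small when the unobserved eigenvalues are clustered. For such spectra, more eigenpairs can help.

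## 6 Conclusion

Feeding each linear solve back into an approximate secular equation, after an initial bisection, gives a CRS solver whose worst-case number of solves is optimal up to an additive constant. The results concern deterministic solvers in exact arithmetic that know the lowest eigenpair and use factorizations only to solve linear systems. We have not studied the method numerically. Our hard instances are indefinite, so the exact dependence on $\kappa$ for $A\succeq0$ remains open, as does the case of randomized solvers.

## Appendix A. Proof of Theorem 1

If $s^*=s_i$ for some $i\le k$, then $s_{k+1}=s^*$ by Lemma 1. We therefore assume that $e_1,\dots,e_k$ are positive.

There are positive measures $\nu$ and $\nu_{\mathcal V}$ on $[0,\infty)$ with
$$g(s)=\int\frac{d\nu(\lambda)}{\lambda+s},\qquad g_{\mathcal V}(s)=\int\frac{d\nu_{\mathcal V}(\lambda)}{\lambda+s}.$$
Put $E=g-g_{\mathcal V}$, $T=g''/2$ and $T_{\mathcal V}=g_{\mathcal V}''/2$. The function $E$ has at least four zeros in $[s_1,s_2]$, counted with multiplicity. By Rolle's theorem, $T(\hat s)=T_{\mathcal V}(\hat s)>0$ for some $\hat s$ in this interval. Both $s^3T(s)$ and $s^3T_{\mathcal V}(s)$ are nondecreasing, so
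$$\bar T:=\max\{T(s_1),T_{\mathcal V}(s_1)\}\le(\hat s/s_1)^3\,T_{\mathcal V}(\hat s)\le(s_2/s_1)^3\,T_{\mathcal V}(s_2)\le2T_{\mathcal V}(s_2).$$
Consequently, on $[s_1,s_2]$,
$$|w_{\mathcal V}'(s)|\ge2T_{\mathcal V}(s)\ge2T_{\mathcal V}(s_2)\ge\bar T. \tag{6}$$

Let $N=2pk$ and $\Omega(s)=\prod_{i\le k}(s-s_i)^{2p}$. By Lemma 1 and the divided-difference form of the Hermite interpolation remainder,
$$E(s)=\Omega(s)S(s),\qquad S(s)=\int\frac{d(\nu-\nu_{\mathcal V})(\lambda)}{(\lambda+s)\prod_{i\le k}(\lambda+s_i)^{2p}} .$$
Each of $S(s^*)$ and $S'(s^*)$ is a difference of two nonnegative integrals, and all of the points $s_i,s^*$ are at least $s_1$. Hence $|S(s^*)|\le s_1^{2-N}\bar T$ and $|S'(s^*)|\le s_1^{1-N}\bar T$. We also have
$$|\Omega(s^*)|=s_1^N\prod_{i\le k}e_i^{2p},\qquad|\Omega'(s^*)|\le s_1^{N-1}\Big(\sum_{i\le k}\frac{2p}{e_i}\Big)\prod_{i\le k}e_i^{2p}.$$
Since $w(s^*)=0$, it follows that
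$$|w_{\mathcal V}(s^*)|=|E'(s^*)|\le s_1\bar T\Big(1+2p\sum_{i\le k}\frac1{e_i}\Big)\prod_{i\le k}e_i^{2p}.$$
Together with (6) and the mean value theorem, this proves (5). ∎

## Appendix B. Proof of Theorem 2

Throughout, $O(\cdot)$ hides constants that depend only on $p$. We answer the solver's queries while maintaining an instance that is consistent with all previous answers. If the solver stops early, we open further shifts on its behalf. If it tries to open more than $K+J$ shifts, we stop, and the final instance witnesses the first alternative of the theorem. We may thus assume that exactly $K+J$ shifts are opened.

### B.1 The Instances

Define the constants
$$\Gamma=\prod_{j\ge1}\frac{1+2^{-j}}{1-2^{-j}},\qquad c_0=6\Gamma^2,\qquad c_1=400c_0,\qquad M=\lceil\log(1024pc_1)\rceil .$$
For $0\le k\le K$, put $M_k=M+2(K-k)$ and $\eta_k=2^{-M_k}$. Let $L_K=1$ and $L_{k-1}=2(L_k+M_k+2p)$. Then
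$$L_0=2^K+\sum_{k=1}^K2^k(M_k+2p)=O(2^K).$$
Put $\bar q=2q+2$, $\xi_j=j^22^{L_0+M_0}$ and $\Lambda=\xi_{\bar q}=(q+1)^22^{O(2^K)}$. Let $\Sigma\subset[1,\Lambda]$ consist of

- the points $2^j$ with $0\le j\le L_0$;
- the points $2^j(1+2^{-i})$ with $0\le j<L_0$ and $1\le i\le2pJ+3$;
- the points $\xi_1,\dots,\xi_{\bar q}$.

All of our matrices $H$ satisfy $Hv_i=(1-1/i)v_i$ for fixed orthonormal vectors $v_1,\dots,v_m$, whose span we call $E_0$. On $E_0^\perp$ they have a simple eigenvalue at each $\lambda\in\Sigma$, with unit eigenvector $\mathbf e_\lambda$, and the eigenvalue $2\Lambda$ with multiplicity $p(K+J)+q$. The vector $b=v_1+b_0$ is fixed at the start, and $b_0$ always lies in the span of the $\mathbf e_\lambda$. The *weights* of $H$ are the measure on $\Sigma$ given by
$$\omega(\lambda)=(b_0^T\mathbf e_\lambda)^2/\lambda^2 .$$

We take $A=H-\Lambda I$ and $\rho=\Lambda$, so that
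$$w(s)=\frac1{s^2}+\int\frac{\lambda^2}{(\lambda+s)^2}\,d\omega-\Big(1+\frac s\Lambda\Big)^2. \tag{7}$$
The solver is shown the instance $(A,b,\rho)/\Lambda$, which has the same solution. Its queries amount to requests for $Hu$ and $(H+zI)^{-1}u$, where $-z$ is not an eigenvalue of $H$. In particular $z\ne0$. Let $z_1,z_2,\dots$ be the opened shifts in this form.

### B.2 Invisible Changes of the Weights

Put $Q_k(\lambda)=\prod_{i\le k}(\lambda+z_i)^p$ and
$$\mathcal R_k=\{P/Q_k:\deg P\le pk+q\},\qquad\mathcal G_k=\{P/Q_k^2:\deg P\le2pk+\bar q\}.$$
A signed measure on $\Sigma$ is *$k$-invisible* if it annihilates $\mathcal G_k$. Note that $\mathcal G_k$ contains $1$, $\lambda$, $\lambda R$ and $\lambda^2R\tilde R$ for all $R,\tilde R\in\mathcal R_k$.

**Lemma 2.** *The queries can be answered so that the following statements hold whenever only $z_1,\dots,z_k$ have been used.*

*(a) If $\delta$ is $k$-invisible and $\omega+\delta\ge0$, then $H$ can be replaced by a matrix of the above form with weights $\omega+\delta$, without changing any previous answer.*

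*(b) For every $\hat x$, some matrix of the above form with weights $\omega$ is consistent with all answers and satisfies*
$$\|\hat x-x^*\|^2\ge\min_{R\in\mathcal R_k}\int\Big(\frac{\lambda}{\lambda+s^*}-\lambda R(\lambda)\Big)^2d\omega .$$

*Proof.* Let $Q$ be the product of the factors $\lambda+z$ over all solves answered so far. Let $\mathcal R\subseteq\mathcal R_k$ consist of the functions $P/Q$ with $\deg P$ at most the number of queries answered. We maintain a subspace $D$ of the $2\Lambda$-eigenspace, initially zero, and put
$$W=E_0\oplus D\oplus\{R(H)b_0:R\in\mathcal R\}.$$
Our invariant is that each past query has the form $y+R(H)b_0$, with answer $F(H)y+(FR)(H)b_0$. Here $y\in E_0\oplus D$, the function $F$ is $\lambda$ or $1/(\lambda+z)$, and $R,FR\in\mathcal R$. Past answers therefore survive any replacement of $H$ that preserves its action on $E_0\oplus D$ and the vectors $R(H)b_0$ for $R\in\mathcal R$. One such replacement is $UHU^T$, where $U$ is orthogonal and fixes $W$ pointwise.

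Suppose that a new query $u$ has a nonzero component $u^\perp$ orthogonal to $W$. The multiplicity of $2\Lambda$ is at least the total number of queries, so there is a unit $2\Lambda$-eigenvector orthogonal to $D$, and hence to $W$. Choose $U$ that fixes $W$ pointwise and maps this eigenvector to $u^\perp/\|u^\perp\|$. Replace $H$ by $UHU^T$, add $u^\perp$ to $D$, and answer the query. This preserves the invariant and the weights.

For (a), let $b'=\sum_{\lambda\in\Sigma}\lambda\sqrt{\omega(\lambda)+\delta(\lambda)}\,\mathbf e_\lambda$. By invisibility, the families $R(H)b'$ and $R(H)b_0$, $R\in\mathcal R$, have the same inner products. So there is an orthogonal $U$, equal to the identity on the orthogonal complement of the $\mathbf e_\lambda$, with $UR(H)b'=R(H)b_0$ for all $R\in\mathcal R$. In particular $Ub'=b_0$. The matrix $H'=UHU^T$ has weights $\omega+\delta$ and satisfies $R(H')b_0=R(H)b_0$.

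For (b), let $U$ be the identity on $W$ and minus the identity on $W^\perp$. Both $H$ and $UHU^T$ are consistent with the answers, and their solutions are $x^*$ and $Ux^*$. One of these is at distance at least $\operatorname{dist}(x^*,W)$ from $\hat x$. The square of this distance is the minimum of the stated integral over $R\in\mathcal R$. ∎

We construct invisible measures from residues. If a rational function $\Psi$ has only simple poles, all in $\Sigma$, let $\operatorname{Res}\Psi$ be the measure that assigns to each pole its residue.

**Lemma 3.** *If such a function $\Psi$ has numerator divisible by $Q_k^2$ and decays at least like $\lambda^{-\bar q-2}$ at infinity, then $\operatorname{Res}\Psi$ is $k$-invisible.*

*Proof.* For $F\in\mathcal G_k$, the function $F\Psi$ has poles only in $\Sigma$ and decays at least like $\lambda^{-2}$. Its residues therefore sum to zero. ∎

### B.3 The First $K$ Shifts

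We define nested windows $Y_k$ and sets of *anchors* $\mathcal A_k\subset\Sigma$. Let $Y_0=[1,2^{L_0}]$ and $\mathcal A_0=\{\xi_1,\dots,\xi_{\bar q}\}$. When $z_k$ is opened, $1\le k\le K$, let $2^c$ be the geometric midpoint of $Y_{k-1}$.

- If $|z_k|\le2^c$, take the *left anchors* $\mathcal A_k=\{2^{c+1},\dots,2^{c+2p}\}$ and $Y_k=[2^{c+2p+M_k},\,2^{c+2p+M_k+L_k}]$.
- Otherwise, take the *right anchors* $\mathcal A_k=\{2^{c-2p},\dots,2^{c-1}\}$ and $Y_k=[2^{c-2p-M_k-L_k},\,2^{c-2p-M_k}]$.

Then $Y_k\subset Y_{k-1}$ and $\mathcal A_k\subset Y_{k-1}\setminus Y_k$. We call these anchors *dyadic*, and we count the points of $\mathcal A_0$ as right anchors.

Put $\eta(a)=\eta_i$ for $a\in\mathcal A_i$ with $i\ge1$, and $\eta(\xi_j)=\eta_0/j^2$. For $y\in Y_k$ and $a\in\mathcal A_0\cup\dots\cup\mathcal A_k$,
$$a/y\le\eta(a)\ \text{ if $a$ is a left anchor},\qquad y/a\le\eta(a)\ \text{ if $a$ is a right anchor}. \tag{8}$$
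The sum of $\eta(a)$ over these anchors is at most $3p\eta_k$. Define
$$\Phi_k(\lambda)=\prod_{j=1}^{\bar q}\frac1{1-\lambda/\xi_j}\ \prod_{i=1}^k\prod_{a\in\mathcal A_i}\varphi_a(\lambda),\qquad
\varphi_a(\lambda)=\begin{cases}\dfrac{1+z_i/\lambda}{1-a/\lambda},&a\in\mathcal A_i\text{ left},\\[3mm]\dfrac{1+\lambda/z_i}{1-\lambda/a},&a\in\mathcal A_i\text{ right}.\end{cases}$$
This function has simple poles at the anchors, has numerator divisible by $Q_k^2$, and decays like $\lambda^{-\bar q}$.

**Lemma 4.** *At each anchor $a$, the residue of $\Phi_k$ has modulus at most $c_0a$. For real $\lambda$ with $\min Y_k\le|\lambda|\le16\max Y_k$, we have $\Phi_k(\lambda)>0$ and*
$$|\ln\Phi_k(\lambda)|\le200p\eta_k,\qquad|\lambda\Phi_k'(\lambda)/\Phi_k(\lambda)|\le200p\eta_k .$$

*Proof.* A left anchor $a\in\mathcal A_i$ satisfies $|z_i|\le a$, and a dyadic right anchor satisfies $a\le|z_i|$. In both cases the residue of $\varphi_a$ has modulus at most $2a$, and
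$$|\varphi_a(\lambda)|\le\frac{\lambda+a}{|\lambda-a|}\qquad(\lambda>0).$$
The dyadic anchors are distinct powers of two, all at most $\xi_1/2$. So for any anchor $a$, the product of $|\varphi_{a'}(a)|$ over the dyadic anchors $a'\ne a$ is at most $\Gamma^2$.

If $a$ is dyadic, the product over $\mathcal A_0$ evaluated at $a$ is at most $\prod_{j\ge1}(1-\frac1{2j^2})^{-1}<3$. If $a=\xi_j$, the residue of that product has modulus
$$a\prod_{i\le\bar q,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2a\,(\bar q!)^2}{(\bar q-j)!\,(\bar q+j)!}\le2a .$$
This proves the first assertion.

For the second, the factor of $\Phi_k$ belonging to $a$ has the form $(1+u)/(1-u')$, where $u$ and $u'$ are constant multiples of $\lambda^{\pm1}$. By (8), $|u|,|u'|\le16\eta(a)\le\frac12$. This factor therefore contributes at most $64\eta(a)$ to each of the two quantities. Summing over the anchors completes the proof. ∎

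The next lemma allows us to redistribute the weight inside the window at will.

**Lemma 5.** *Let $0\le k\le K$ and $0<\alpha:=\omega(Y_k)\le32$. Let $\pi$ be a probability measure on $\Sigma\cap Y_k$. There is a $k$-invisible $\delta$, supported on $Y_k\cup\mathcal A_0\cup\dots\cup\mathcal A_k$, such that*
$$(\omega+\delta)|_{Y_k}=\alpha'\pi,\qquad|\ln(\alpha'/\alpha)|\le400p\eta_k,$$
*and $|\delta(a)|\le c_1\eta(a)$ for every $a\in\mathcal A_0\cup\dots\cup\mathcal A_k$.*

*Proof.* Choose $\alpha'$ so that the measure $\beta=(\alpha'\pi-\omega|_{Y_k})/\Phi_k$ has total mass zero. Lemma 4 gives the bound on $\alpha'$ and shows that $\beta$ has total variation at most $200$. The function
$$h(\lambda)=\int\frac{d\beta(y)}{\lambda-y}$$
decays at least like $\lambda^{-2}$. By Lemma 3, $\delta=\operatorname{Res}(\Phi_kh)$ is $k$-invisible, and it equals $\Phi_k\beta$ on $Y_k$. At an anchor $a$,
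$$a\,h(a)=\int\frac a{a-y}\,d\beta(y)=\int\frac y{a-y}\,d\beta(y).$$
Use the first expression for left anchors and the second for right anchors. Then (8) gives $|a\,h(a)|\le400\eta(a)$, and Lemma 4 gives $|\delta(a)|\le c_1\eta(a)$. ∎

For $a\in\mathcal A_i$, put $\theta(a)=c_12^{K-i}\eta(a)$. The sum of $\theta(a)$ over all anchors is at most $4pc_12^{-M}\le1/256$. We now proceed as follows.

1. Start with weight $16$ at $\lambda=1$, weight $16\theta(a)$ at each $a\in\mathcal A_0$, and zero weight elsewhere. Fix $b$ accordingly. Then $\|b\|^2\le17+\Lambda^2/16\le\Lambda^2$.
2. When $z_{k+1}$ is opened, $0\le k<K$, apply Lemmas 5 and 2(a) with index $k$ before the new shift is used. Let $\pi$ give mass $\theta(a)$ to each $a\in\mathcal A_{k+1}$ and the remaining mass to $\min Y_{k+1}$.
3. Write $Y_K=[\ell,2\ell]$. Apply the two lemmas once more, with index $K$. Let $\pi$ be proportional to $2^{-i}$ on the points $y_i=\ell(1+2^{-i})$, $1\le i\le2pJ+3$.

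We check that these steps are allowed. The mass in the window changes only by factors between $e^{-400p\eta_k}$ and $e^{400p\eta_k}$, and by the factors $1-\sum_{a\in\mathcal A_{k+1}}\theta(a)$. Since $\sum_k400p\eta_k\le1/100$, it stays in $[8,32]$. An anchor $a\in\mathcal A_i$ therefore starts with weight in $[8\theta(a),32\theta(a)]$. It is corrected $K-i+1\le2^{K-i}$ times, so by at most $\theta(a)$ in total. Thus all weights remain nonnegative.

The resulting measure $\omega^0$ is supported on the $y_i$ and the anchors, and satisfies
$$8\le\omega^0(Y_K)\le32,\qquad\omega^0(y_i)\ge2^{-i},\qquad\omega^0(a)\ge\eta(a),\qquad\sum_{a}\omega^0(a)\le\tfrac14 . \tag{9}$$

### B.4 The Last $J$ Shifts

From now on we measure $\lambda$, $s$ and the shifts in units of $\ell$, and we write $\zeta_i=z_{K+i}/\ell$. The weights, invisibility, the integral in Lemma 2(b), and the bounds in (8) and Lemma 4 are unaffected. Formula (7) becomes
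$$w(s)=\frac1{\ell^2s^2}+\int\frac{\lambda^2}{(\lambda+s)^2}\,d\omega-\Big(1+\frac{\ell s}\Lambda\Big)^2,\qquad 1\le\ell\le2^{-M}\Lambda .$$
We will keep $|\omega-\omega^0|\le\omega^0/4$. By (9), the total mass of $\omega$ is then at most $41$, and
$$w(1)\ge\tfrac32-(1+2^{-M})^2>0,\qquad w(20)\le\tfrac1{400}+\tfrac54\big(\tfrac{32}{121}+\tfrac14\big)-1<0 .$$
Hence the root stays in $(1,20)$. Also $|w'|\le100$ on $[1,21]$.

Let $B\ge3$ be a constant, to be chosen in terms of $p$. Define $r_0=\Pi_0=1$ and
$$\Pi_k=\prod_{i=1}^kr_i^{2p},\qquad r_{k+1}=2^{-B(k+1)^2}\,\Pi_k/r_k .$$
The exponents $\gamma_k=\log(1/r_k)$ satisfy $\gamma_1=B$ and $\gamma_{k+1}=2p\gamma_k+\gamma_{k-1}+B(2k+1)$ for $k\ge1$. Equivalently,
$$\gamma_{k+1}+\gamma_k/\tau_p=\tau_p(\gamma_k+\gamma_{k-1}/\tau_p)+B(2k+1).$$
Since $\tau_p>2$ and $\sum_{j\ge0}(2j+1)2^{-j}=6$, we obtain, for $k\ge1$,
$$2^{-3B\tau_p^k}\le r_k\le2^{-Bk}\,r_{k-1}^2 . \tag{10}$$

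**Lemma 6.** *There is $c_2=c_2(p)$ such that the following holds for all $B$ sufficiently large in terms of $p$. Let $0\le k\le J$ and $t\in[1,21]$, with $|t-\zeta_i|\ge r_i$ for $1\le i\le k$. Then there is a $(K+k)$-invisible $\delta$ with $|\delta|\le2^{-k-3}\omega^0$ and*
$$\Big|\int\frac\lambda{\lambda+t}\,d\delta\Big|\ge2^{-c_2(k+1)^2}\,\Pi_k,\qquad\Big|\int\frac{\lambda^2}{(\lambda+t)^2}\,d\delta\Big|\ge2^{-c_2(k+1)^2}\,\frac{\Pi_k}{r_k}.$$

*Proof.* The implied constants in this proof do not depend on $B$. For $N\in\{2pk+2,\,2pk+3\}$, put
$$\psi_N(\lambda)=\prod_{i=1}^k\Big(\frac{\lambda+\zeta_i}{1+|\zeta_i|}\Big)^{2p}\prod_{j=1}^N\frac1{\lambda-y_j},\qquad\delta_N=\operatorname{Res}(\Phi_K\psi_N).$$
By Lemma 3, $\delta_N$ is $(K+k)$-invisible.

*Size of $\delta_N$.* We have $|\lambda+\zeta_i|/(1+|\zeta_i|)\le\max\{1,|\lambda|\}$. The points $y_1,\dots,y_N$ are at least $2^{-N}$ apart, so $|\delta_N(y_j)|\le2^{N^2+N}$. At a left anchor $|\psi_N(a)|\le2^N$, and at a right anchor $|\psi_N(a)|\le2^Na^{-2}$. In both cases (8) and Lemma 4 give $|\delta_N(a)|\le c_02^N\eta(a)$. Therefore, by (9),
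$$|\delta_N|\le2^{O((k+1)^2)}\,\omega^0 . \tag{11}$$

*Effect of $\delta_N$.* Let $G_N(s)=s^2\Phi_K(-s)\psi_N(-s)$. By partial fractions, $G_N(s)=-s^2\int(\lambda+s)^{-1}d\delta_N$. Since $\delta_N$ annihilates $1$ and $\lambda$, it follows that
$$\int\frac\lambda{\lambda+t}\,d\delta_N=\frac{G_N(t)}t,\qquad\int\frac{\lambda^2}{(\lambda+t)^2}\,d\delta_N=G_N'(t).$$
We have $|t-\zeta_i|/(1+|\zeta_i|)\ge\min\{1,|t-\zeta_i|\}/23$. Together with Lemma 4, this gives
$$|G_N(t)|\ge2^{-O(k+1)}\prod_{i=1}^k\min\{1,|t-\zeta_i|\}^{2p}\ge2^{-O(k+1)}\,\Pi_k . \tag{12}$$

We claim that $|G_N'(t)|\ge2^{-O(k+1)}\Pi_k/r_k$ for one of the two values of $N$. The logarithmic derivative is
$$\frac{G_N'(t)}{G_N(t)}=\sum_{i=1}^k\frac{2p}{t-\zeta_i}+\frac2t-\frac{\Phi_K'(-t)}{\Phi_K(-t)}-\sum_{j=1}^N\frac1{t+y_j}. \tag{13}$$
Its two values differ by at least $1/23$, so one of them has modulus at least $1/46$. This proves the claim for $k=0$. For $k\ge1$, put $d=|t-\zeta_k|$.

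- If $d\ge\sqrt{r_k}$, then $\min\{1,d\}^{2p}\ge r_k^p\ge r_k^{2p-1}$. The claim follows from (12) with the same choice of $N$.
- If $d<\sqrt{r_k}$, then $d<2^{-Bk/2}r_{k-1}$ by (10). The terms of (13) other than $2p/(t-\zeta_k)$ have total modulus $O(k)/r_{k-1}$, which is at most $1/d$ for large $B$. So (13) has modulus at least $1/d$, and (12) gives $|G_N'(t)|\ge2^{-O(k+1)}\Pi_{k-1}d^{2p-1}$. The claim follows from $d\ge r_k$.

By (11), a multiple $\delta=2^{-O((k+1)^2)}\delta_N$ has all the required properties. ∎

Fix $B\ge c_2+9$ large enough for Lemma 6. Let $t_0$ be the root of $w$ for the weights $\omega^0$. Suppose that the current root is $t_k$ when $\zeta_{k+1}$ is opened. Choose
$$t_{k+1}\in\{t_k,\ t_k+4r_{k+1}\}\qquad\text{with}\qquad|t_{k+1}-\zeta_{k+1}|\ge2r_{k+1}.$$
Then $t_{k+1}\in[1,21]$. By (10) we have $\sum_{j>i}4r_j\le r_i$, so $|t_{k+1}-\zeta_i|\ge r_i$ for all $i\le k+1$. Moreover,
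$$|w(t_{k+1})|\le400\,r_{k+1}\le2^{-c_2(k+1)^2}\,\Pi_k/r_k .$$
Take $\delta$ from Lemma 6 with index $k$ and $t=t_{k+1}$. Adding a suitable multiple of $\delta$, with coefficient in $[-1,1]$, makes $t_{k+1}$ the root. By Lemma 2(a), we may do this before the new shift is used. Since $\sum_{k\ge0}2^{-k-3}=\frac14$, the bound $|\omega-\omega^0|\le\omega^0/4$ is maintained.

### B.5 The Final Error

After the last shift the root is $t_J$. Take $\delta$ from Lemma 6 with index $J$ and $t=t_J$. Then $|\delta|\le\omega$, and $\delta$ annihilates $\lambda R$ for every $R\in\mathcal R_{K+J}$. By the Cauchy–Schwarz inequality,
$$2^9\,r_Jr_{J+1}\le2^{-c_2(J+1)^2}\Pi_J\le\Big|\int\Big(\frac\lambda{\lambda+t_J}-\lambda R\Big)d\delta\Big|\le\sqrt{41}\,\Big(\int\Big(\frac\lambda{\lambda+t_J}-\lambda R\Big)^2d\omega\Big)^{1/2}.$$
We also have $\|x^*\|=1+\ell t_J/\Lambda\le2$. Lemma 2(b) and (10) therefore give a consistent instance with
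$$\|\hat x-x^*\|\ge r_{J+1}^2\,\|x^*\|\ge2^{-6B\tau_p^{J+1}}\|x^*\| .$$

In the original units $s^*\ge1$, so the condition number is at most $1+2\Lambda=(q+1)^22^{O(2^K)}$. The dimension is $m+|\Sigma|+p(K+J)+q$, and $b^Tv_1\ne0$. After division by $\Lambda$, we have $\rho=1$, $\lambda_1=-1$, $\lambda_n=1$ and $\|b\|\le1$. ∎

## Appendix C. Proof of Corollary 2

For $s\in\mathcal D$, $\sigma=s-\lambda_1$ and $\rho=1$, completing the square gives
$$f(x)=\tfrac12(x-x(s))^T(H+sI)(x-x(s))-\tfrac12g(s)+\Big(\tfrac13\|x\|^3-\tfrac\sigma2\|x\|^2\Big). \tag{14}$$
The last term is smallest when $\|x\|=\sigma$.

**Lower bound.** Take the instance from the proof of Corollary 1, with $\kappa=\varepsilon^{-1/2}$ and relative accuracy $\varepsilon^{1/4}$. Since $\lambda_1=-1$ and $\lambda_n=1$, it has $s^*\ge2/\kappa$ and $\|x^*\|\ge1$. If the solver opens at most $K+J$ shifts, then (14) at $s=s^*$ gives
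$$f(\hat x)-f(x^*)\ge\tfrac12s^*\|\hat x-x^*\|^2>\varepsilon .$$
Here $K+J=\log\log(1/\varepsilon)+\log_{\tau_p}\log(1/\varepsilon)-O_p(1)$.

**Upper bound.** Put $s_0=\max\{\lambda_1,\varepsilon/2\}$ and $\sigma_0=s_0-\lambda_1$, and compute $x(s_0)$.

Suppose first that $w(s_0)\le0$, that is, $\|x(s_0)\|\le\sigma_0$. As in [10], return $\hat x=x(s_0)+\alpha v_1$, where $|\alpha|\le\sigma_0$ is chosen so that $\|\hat x\|=\sigma_0$. By (14),
$$f(\hat x)-\min f\le\tfrac12s_0\sigma_0^2\le\varepsilon,$$
because either $\sigma_0=0$, or $s_0=\varepsilon/2$ and $\sigma_0\le2$.

Suppose now that $w(s_0)>0$. Since $w(2)<0$, there is a root $s^*\in(s_0,2)$, and $x^*=x(s^*)$ solves (1) by Proposition 1. Run Steps 2 and 3 from the bracket $[s_0,2]$ with accuracy $\varepsilon/7$. Their analysis uses only that the bracket lies in $\mathcal D$ and contains a root. The ratio of the endpoints is at most $4/\varepsilon$, so the cost is as claimed. Finally, $\|x^*\|\le3$, and $\|\nabla^2f\|\le9$ on the ball of radius $4$. Hence
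$$f(\hat x)-f(x^*)\le\tfrac92\,(3\varepsilon/7)^2\le\varepsilon .$$
∎
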